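\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}\ }

\title{\textsc{\large A Short Proof of Consistency of the EM Estimator of Non-Stationary Large Approximate Dynamic Factor Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Barigozzi and Luciani (2019a). In a panel of $n$ series and $T$ dates driven by cointegrated factors, the EM algorithm and the Kalman smoother estimate the loadings, the factors and the common component at rate $\min(\sqrt n,\sqrt T)$. The proof is an induction in which both steps of the algorithm are treated as least squares problems. It needs no steady state of the Kalman filter, no theory for the maximizer of the likelihood, no consistency of the estimated VAR, and no relation between $n$ and $T$. Bounds that hold uniformly over all iterations are also given.
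\end{abstract}

\section{Introduction}

Large dynamic factor models are often estimated by the Expectation Maximization (EM) algorithm together with the Kalman smoother (KS). Barigozzi and Luciani (2019a), hereafter BL, apply this method to data in levels driven by cointegrated factors. Their Proposition 1 states that the estimated loadings, factors and common component are $\min(\sqrt n,\sqrt T)$-consistent.

The only proof of this result that I know is theirs. It goes through stabilizability and detectability, the steady state of the Riccati equation, unit root regressions on the true factors, and convergence of the algorithm to the Quasi Maximum Likelihood (QML) estimator. It imports one proposition and seven lemmas from the stationary theory in Barigozzi and Luciani (2019b), and two results on principal components (PC) from Barigozzi, Lippi and Luciani (2021).

The proof given here uses none of these results. It shows that one iteration turns an accurate parameter value into another accurate one, and it rests on three observations. First, the KS solves a banded, well-conditioned linear system, so its error at each date is a local average of residuals. This holds whatever the roots of the VAR. Second, an error in the loadings is amplified by the trends, but one $q\times q$ change of basis removes the amplified part at all dates except the last two. The M-step is then a regression with a small error in the regressors. Third, the estimated VAR only has to be bounded, and this follows by comparing its fit with that of a random walk.

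Several ingredients are borrowed. The KS as a well-conditioned banded system is studied by Aravkin et al. (2013), and the decay of banded inverses is due to Demko, Moss and Smith (1984). Doz, Giannone and Reichlin (2011) analyze one pass of the KS from a PC start for stationary data. Following the EM iterates rather than the maximizer is the approach of Balakrishnan, Wainwright and Yu (2017). Bai and Ng (2020) shorten PC proofs by using the spectral norm of the errors. The lower bound on the Gram matrix of the factors is a small-ball argument as in Simchowitz et al. (2018). Section 4 combines the free energy of Neal and Hinton (1998) with a likelihood comparison in the spirit of Doz, Giannone and Reichlin (2012). For static stationary models, Barigozzi (2023) gives a different simplification of QML theory.

Section 2 sets out the model. Section 3 defines the estimator and states the result. Section 4 lets the algorithm run without a cap on the iterations, and Section 5 concludes. Proofs are in the appendices.

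\section{Model and assumptions}

The setting is that of BL's Proposition 1, namely their equations (9)--(10):
\begin{align}
x_t&=B_0f_t+B_1f_{t-1}+e_t=\Lambda F_t+e_t,\\
f_t&=\mathcal A_1f_{t-1}+\mathcal A_2f_{t-2}+u_t,\qquad t=1,\ldots,T.
\end{align}
Here $x_t\in\mathbb R^n$, $f_t\in\mathbb R^q$ and $F_t=(f_t'\ f_{t-1}')'$. The matrix $\Lambda=(B_0\ B_1)$ has rows $\lambda_i'$, and $\chi_t=\Lambda F_t$ is the common component. The letters $c,C$ denote positive constants that do not depend on $n,T,i,t$. The loadings may depend on $n$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_W^2=v'Wv$.

\begin{ass}
(a) $\|\lambda_i\|\le C$, and $n^{-1}B_j'B_j$ has a positive definite limit for $j=0,1$;
(b) $I-\mathcal A_1-\mathcal A_2$ has rank $d$, and $\det(I-\mathcal A_1z-\mathcal A_2z^2)$ has $q-d$ roots at $z=1$ and all others outside the unit circle;
(c) $F_0$ is centered Gaussian and independent of $u_1,u_2,\ldots$, and $\Delta f_t$ is stationary.
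\end{ass}

\begin{ass}
(a) The $u_t$ are i.i.d.\ $\mathcal N(0,\Gamma^u)$ with $\Gamma^u>0$;
(b) the $e_t$ are i.i.d.\ $\mathcal N(0,\Gamma^e)$ and independent of the factors;
(c) $\|\Gamma^e\|\le C$ and $\sigma_i^2=[\Gamma^e]_{ii}\ge c$.
\end{ass}

\begin{ass}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Var(\Delta\chi_t)$, let $M=\diag(\mu_1,\ldots,\mu_q)$, and let $V$ contain the corresponding normalized eigenvectors. For large $n$:
(a) $\Delta f_t=M^{-1/2}V'\Delta\chi_t$;
(b) $\mu_j-\mu_{j+1}\ge cn$ for $j\le q$;
(c) the first row of $VM^{1/2}$ has entries at least $c$;
(d) $B_0=VM^{1/2}$.
\end{ass}

These are BL's Assumptions 1, 2 and 4 and their rank condition, in the form in which BL use them. Four points are made explicit.
\begin{itemize}
\item Assumption 1(b)--(c) is the $I(1)$ structure used in their Appendix B.
\item Positive definiteness of $\Gamma^e$ is understood uniformly in $n$, as in their Appendix C. I use it only for the diagonal.
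\item BL list the eigenvalue gaps for $j<q$. The gap at $j=q$ is needed to determine $V$.
\item Assumption 3(d) is the choice BL make after their equation (8), and their starting value relies on it. It is a real restriction. Indeed, 3(a) gives $\Var(\Delta f_t)=I$ and
\[
VM^{1/2}=\E[\Delta\chi_t\Delta f_t']=B_0+B_1\E[\Delta f_{t-1}\Delta f_t'],
\]
so 3(d) says that $\Var(\Delta F_t)=I$. A small change in the starting value, given in Appendix A, makes 3(d) unnecessary.
\end{itemize}

By the Granger representation theorem (Johansen, 1991, Theorem 4.1), $\Delta f_t$ has geometrically decaying autocovariances and
\begin{equation}\label{granger}
F_t=\Theta w_t+v_t,
\end{equation}
where $w_t$ is a standard Gaussian random walk in $\mathbb R^{q-d}$ and $v_t$ is centered Gaussian with bounded variance.

Since $\Var(\Delta F_t)>0$, Assumption 3(a) gives $M^{-1/2}V'\Lambda=(I\ 0)$. For $a=(a_0'\ a_1')'$ we therefore have $c\sqrt n\|a_0\|\le\|\Lambda a\|$, and also $c\sqrt n\|a_1\|\le\|B_1a_1\|\le\|\Lambda a\|+C\sqrt n\|a_0\|$. Hence
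\begin{equation}\label{strong}
cI\le n^{-1}\Lambda'\Lambda\le CI.
\end{equation}

\section{Estimation and asymptotic properties}

A parameter value $\theta$ consists of loadings $L=(L_0\ L_1)$ with rows $l_i'$, a diagonal idiosyncratic covariance $\diag(s_i^2)$, VAR coefficients $A=(A_1\ A_2)$, an innovation covariance $Q$, and a law $\mathcal N(m,P)$ for the initial state. I write $y$ for a generic path of the factors and $Y_t=(y_t'\ y_{t-1}')'$. Paths $g$ and $h$ define $G_t$ and $H_t$ in the same way.

The starting value $\theta^{(0)}$ is BL's PC estimator in first differences, recalled in Appendix A. The E-step computes the conditional law $\pi_k$ of the path given the data under $\theta^{(k)}$. Its mean $g^{(k)}$ is the output of the KS. The M-step defines $\theta^{(k+1)}$ by the minima and the minimizers in
\begin{equation}\label{mstep}
Ts_i^2=\min_{l_i}\sum_{t=1}^T\E_{\pi_k}(x_{it}-l_i'Y_t)^2,\qquad
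TQ=\min_A\sum_{t=1}^T\E_{\pi_k}(y_t-AY_{t-1})(y_t-AY_{t-1})',
\end{equation}
the second in the positive semidefinite order. The new initial law is the law of $Y_0$ under $\pi_k$.\footnote{BL's Appendix A omits the first one or two terms of these sums. This does not affect the proof of Proposition 1.}

If the algorithm stops at iteration $k^*\ge0$, the estimators are
\[
\wh\lambda_i=l_i^{(k^*+1)},\qquad \wh f_t=g_t^{(k^*+1)},\qquad \wh\chi_{it}=\wh\lambda_i'G_t^{(k^*+1)}.
\]
BL do not specify a stopping rule. The usual one combines a tolerance with a fixed cap on the iterations (Doz et al., 2012; Barigozzi and Trapin, 2025, Section 3.2.5). Here any rule with $k^*=O_p(1)$ is allowed. Section 4 shows that a fixed tolerance without a cap is such a rule.

\begin{prop}
Under Assumptions 1--3, as $n,T\to\infty$ at arbitrary relative rates, for any given $i$ and $t\ge1$,
\[
\min(\sqrt n,\sqrt T)\left\{\|\wh\lambda_i-\lambda_i\|+t^{-1/2}\|\wh f_t-f_t\|+|\wh\chi_{it}-\chi_{it}|\right\}=O_p(1).
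\]
The same holds along any deterministic sequences $i\le n$ and $t\le T$.
\end{prop}

For given $t$ the factor $t^{-1/2}$ is a constant, so these are the three conclusions of BL's Proposition 1. Their burn-in period $\bar t$ is not needed.

The rate for the common component holds up to $t=T$. For the factors themselves, no estimator can dispense with $t^{-1/2}$ at $t=T$. To see this, take $d<q$ and $n=T$, and compare the loadings $\Lambda$ and $a\Lambda$, where $a=1+T^{-1/2}$. Both models read $x_t=\Lambda Y_t+e_t$, with $y=f$ in the first and $y=af$ in the second. The two laws of $(y,x)$ are contiguous, because they differ by rescaling $O(T)$ independent Gaussians by $a$. An estimator consistent for $y_T$ in the first model is thus consistent for $y_T$ in the second. But there $y_T-f_T=f_T/\sqrt T$ does not vanish.

\section{Iterating without a cap}

The next result is not used for Proposition 1. Let $\ell$ be the quasi log-likelihood, and let $\chi_{it}^{(k)}=l_i^{(k)\prime}G_t^{(k)}$.

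\begin{prop}
Let Assumptions 1--3 hold and let $n,T\to\infty$.

(a) Fix $\epsilon>0$. If $k^*$ is the first $k$ with $(nT)^{-1}\{\ell(\theta^{(k+1)})-\ell(\theta^{(k)})\}<\epsilon$, then $\Pr(k^*\le1)\to1$.

(b) Suppose $\log n=o(T)$. There are $\bar t=O(\log T)$ and invertible random $q\times q$ matrices $K_k$ such that, along any deterministic sequences $i\le n$ and $\bar t\le t\le T$,
\[
\min(\sqrt n,\sqrt T)\sup_{k\ge1}\left\{\|(I_2\otimes K_k')l_i^{(k)}-\lambda_i\|+\|K_k^{-1}g_t^{(k)}-f_t\|+|\chi_{it}^{(k)}-\chi_{it}|\right\}=O_p(1).
\]
\end{prop}

Part (b) covers every stopping rule, and every limit point of the estimated common component. The matrices $K_k$ appear because the algorithm commutes with changes of basis of the factors and never re-imposes Assumption 3. I do not claim that $K_k$ stays near the identity when $k\to\infty$.

\section{Concluding remarks}

Consistency of the EM estimator follows from two least squares bounds, one for each step of the algorithm. The unit roots are handled by one change of basis and one leverage bound. Idiosyncratic unit roots and local trends lie outside BL's Proposition 1 and are not treated here.

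\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aravkin, A., B. Bell, J. Burke and G. Pillonetto (2013). Kalman smoothing and block tridiagonal systems: new connections and numerical stability results. arXiv:1303.5237.
\item Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Balakrishnan, S., M. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm. \emph{Annals of Statistics} 45, 77--120.
\item Barigozzi, M. (2023). Asymptotic equivalence of principal components and quasi maximum likelihood estimators in large approximate factor models. arXiv:2307.09864.
\item Barigozzi, M., M. Lippi and M. Luciani (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with $I(1)$ cointegrated factors. \emph{Journal of Econometrics} 221, 455--482.
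\item Barigozzi, M. and M. Luciani (2019a). Quasi maximum likelihood estimation of non-stationary large approximate dynamic factor models. arXiv:1910.09841.
\item Barigozzi, M. and M. Luciani (2019b). Quasi maximum likelihood estimation and inference of large approximate dynamic factor models via the EM algorithm. arXiv:1910.03821.
\item Barigozzi, M. and L. Trapin (2025). Estimation of large approximate dynamic matrix factor models based on the EM algorithm and Kalman filtering. arXiv:2502.04112.
\item Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.
\item Demko, S., W. Moss and P. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43, 491--499.
\item Doz, C., D. Giannone and L. Reichlin (2011). A two-step estimator for large approximate dynamic factor models based on Kalman filtering. \emph{Journal of Econometrics} 164, 188--205.
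\item Doz, C., D. Giannone and L. Reichlin (2012). A quasi-maximum likelihood approach for large, approximate dynamic factor models. \emph{Review of Economics and Statistics} 94, 1014--1024.
\item Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. \emph{Econometrica} 59, 1551--1580.
\item Neal, R. and G. Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 355--368.
\item Simchowitz, M., H. Mania, S. Tu, M. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proceedings of COLT}, 439--473.
\item Yu, Y., T. Wang and R. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.
\end{list}}

\appendix
\numberwithin{equation}{section}
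\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{\Alph{section}\arabic{equation}}

\section{Estimation in practice}

BL's starting value is the following. Let $\wh M$ and $\wh V$ contain the $q$ leading eigenvalues and eigenvectors of $\wh\Gamma=T^{-1}\sum_{t\ge2}\Delta x_t\Delta x_t'$, with the first row of $\wh V$ positive. Put $R=\wh V\wh M^{-1/2}$ and $\wt f_t=R'x_t$.
\begin{itemize}
\item $L_0=\wh V\wh M^{1/2}$. This is the coefficient in the regression of $\Delta x_t$ on $\Delta\wt f_t$.
\item $L_1$ is the coefficient in the regression of $\Delta x_t-L_0\Delta\wt f_t$ on $\Delta\wt f_{t-1}$, and $2Ts_i^2$ is the $i$th residual sum of squares.
\item $A$ and $Q$ come from a least squares VAR(2) fitted to $\wt f_t$.
\item $m=O_p(1)$ and $P>0$, where $P$ and the inverse of its upper left block are $O_p(1)$. BL's choice solves $P=\check AP\check A'+\diag(Q,0)$ for a rescaled companion matrix with $\|\check A\|=0.99$. It qualifies once $Q$ and $Q^{-1}$ are $O_p(1)$.
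\end{itemize}
If $L$ is instead obtained by regressing $\Delta x_t$ jointly on $\Delta\wt f_t$ and $\Delta\wt f_{t-1}$, both propositions hold without Assumption 3(d).

\section{Proof of Proposition 1}

Since $k^*=O_p(1)$, it suffices to treat each fixed iteration, and constants may depend on the iteration. Let $\delta=n^{-1/2}+T^{-1/2}$. The matrices $X,E,F,G$ have rows $x_t',e_t',F_t',G_t'$ for $1\le t\le T$, and $x^i,e^i$ are the columns of $X,E$. For a path, $\|y\|^2=\sum_{t=0}^T\|y_t\|^2$. Inequalities between random quantities are meant with probability tending to one.

For a family indexed by units or by dates, write $a_j=O_*(b_j)$ if
\[
\|a_j\|\le Z\xi_jb_j\ \text{ for all }j,\quad\text{where } Z=O_p(1)\ \text{ and }\ \limsup\max_j\E|\xi_j|^p<\infty\ \text{ for every }p.
\]
Such bounds can be added and multiplied. If $a_j=O_*(b)$, then each $a_j$ is $O_p(b)$, and so is the root mean square of the family. The maximum over $n$ indices is $O_p(n^\epsilon b)$ for every $\epsilon>0$.

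\step{Three bounds on the data.}
Let $z_t=(f_t'\ f_{t-1}'\ f_{t-2}')'$, and let $|\cdot|_T$ be the root mean square over $3\le t\le T-1$. Then
\begin{align}
\|E\|&=O_p(\delta\sqrt{nT}),\label{noise}\\
|a'z|_T&\ge c\|a\|&&\text{for all }a\in\mathbb R^{3q},\label{gram}\\
|a'F_t|&\le\eta_t\,|a'F|_T&&\text{for all }a\in\mathbb R^{2q},\text{ with }\eta_t=O_*(1).\label{lev}
\end{align}
A standard Gaussian $T\times n$ matrix has expected norm at most $\sqrt n+\sqrt T$ (Davidson and Szarek, 2001, Theorem II.13). This gives \eqref{noise}.

Given the past up to $t-3$, $z_t$ is Gaussian with a fixed positive definite covariance. So for a unit vector $a$ the conditional mean of $\exp\{-(a'z_t)^2\}$ is at most $e^{-c}$. Using the dates $3,6,\ldots$ and Markov's inequality, $\Pr(|a'z|_T\le c')\le e^{-c'T}$ for some $c'>0$. Take a union bound over a $T^{-1}$-net of the sphere with $O(T^{3q})$ points. Since $\sum_t\|z_t\|^2=O_p(T^2)$, passing from the net to the sphere costs $O_p(T^{-1/2})$. This gives \eqref{gram}.

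For \eqref{lev}, let $|a'F|_T=1$. Then $\|a\|\le C$ by \eqref{gram}, so $|a'\Theta w|_T=O_p(1)$ by \eqref{granger}. By Donsker's theorem, $T^{-2}\sum_tw_tw_t'$ converges in law to $\int_0^1\mathcal W\mathcal W'$ for a standard Brownian motion $\mathcal W$, and this limit is a.s.\ positive definite. Hence $\|\Theta'a\|=O_p(T^{-1/2})$ uniformly in $a$, and we may take $\eta_t=O_p(1)(T^{-1/2}\|w_t\|+\|v_t\|)$.

\step{The induction hypothesis.}
Call a Gaussian conditional law \emph{tame} if its intercept, slope and covariance are $O_p(1)$. Write the initial law of $y_0$ as $\mathcal N(m_0,(n\Omega)^{-1})$. Call $\theta$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $l_i-\lambda_i=O_*(\delta)$ and $s_i-\sigma_i=O_*(\delta)$;
\item[(ii)] $1/s_i=O_*(1)$;
\item[(iii)] $A$, $Q$ and $Q^{-1}$ have norm at most $C$;
\item[(iv)] $\|\Omega\|\le C$, $\Omega(m_0-f_0)=O_p(\delta)$, and the initial law of $y_{-1}$ given $y_0$ is tame.
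\end{enumerate}
I show that every $\theta^{(k)}$ is admissible. Passing to subsequences, we may assume that either $n\le T^a$ for a fixed $a$, or $T=n^{o(1)}$. In the first case (ii) follows from (i), because $\max_i|s_i-\sigma_i|=O_p(n^\epsilon\delta)=o_p(1)$ for small $\epsilon$. In the second case (ii) is checked in Appendix C.

Let $\theta$ be admissible, and put $W=\diag(s_i^{-2})$ and $W_0=\diag(\sigma_i^{-2})$. By (i) and (ii), both $L-\Lambda$ and $WL-W_0\Lambda$ have norm $O_p(\delta\sqrt n)$. Also $\Lambda'W_0e_t$ and $e_t$ are $O_*(\sqrt n)$. Therefore
\begin{equation}\label{cross}
\frac{L'WL}n=\frac{\Lambda'W_0\Lambda}n+O_p(\delta),\qquad
\frac{L'W(\Lambda-L)}n=O_p(\delta),\qquad
\frac{L'We_t}n=O_*(\delta).
\end{equation}

\step{Estimation of factors given parameters.}
Integrating out $y_{-1}$ leaves a tame law for $y_1$ given $y_0$, with covariance at least $Q$. So the density of $(y_0,\ldots,y_T)$ given the data is proportional to $\exp(-n\Phi/2)$, where
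\[
\Phi(y)=\|y_0-m_0\|_\Omega^2+\frac1n\sum_{t=1}^T\|x_t-LY_t\|_W^2+\frac1n\psi(Y_1)+\frac1n\sum_{t=2}^T\|y_t-AY_{t-1}\|_{Q^{-1}}^2
\]
and $\psi\ge0$ is a quadratic with $O_p(1)$ coefficients. Put $J=\frac12\nabla^2\Phi$ and $r(y)=-\frac12\nabla\Phi(y)$. The conditional covariance is $(nJ)^{-1}$, and the conditional mean $g$ satisfies
\[
g-y=J^{-1}r(y)\qquad\text{for every path }y.
\]
By \eqref{strong} and \eqref{cross}, $cI\le J\le CI$. The blocks $J_{tu}$ vanish for $|t-u|>2$. In the series $J^{-1}=C^{-1}\sum_{j\ge0}(I-J/C)^j$, only the terms with $2j\ge|t-u|$ therefore contribute to block $(t,u)$. With $\rho=(1-c/C)^{1/2}<1$, this gives
\begin{equation}\label{local}
\|g_t-y_t\|\le c^{-1}\sum_u\rho^{|t-u|}\|r_u(y)\|.
\end{equation}

The block $r_t(y)$ is a linear combination of
\begin{equation}\label{terms}
n^{-1}L'W(x_u-LY_u),\ \ u=t,t+1,\qquad\text{and}\qquad n^{-1}(y_u-AY_{u-1}),\ \ u=t,t+1,t+2.
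\end{equation}
The coefficients are bounded, and they are the same for all $2\le t\le T-2$. For $t\le1$ there are also terms from $\Omega$ and $\psi$, which are $O_p(\delta)$ whenever $Y_1=F_1+O_p(\delta)$.

Take $y=f$. We have $x_u-LF_u=e_u+(\Lambda-L)F_u$, and neighboring values of $f$ differ by $O_*(1)$. So \eqref{cross} gives
\[
r_t(f)=Z_tf_t+O_*(\delta),\qquad \max_t\|Z_t\|=O_p(\delta),\qquad Z_2=\cdots=Z_{T-2}.
\]
Since $f_t=O_*(\sqrt{t+1})$, \eqref{local} and Minkowski's inequality yield
\begin{equation}\label{factor}
g_t-f_t=O_*(\delta\sqrt{t+1}).
\end{equation}

A change of basis removes the growth in $t$. For $2\le t\le T-2$, the blocks in row $t$ of $J$ add up to
\[
\bar J=n^{-1}(L_0+L_1)'W(L_0+L_1)+n^{-1}(I-A_1-A_2)'Q^{-1}(I-A_1-A_2)\ge cI.
\]
Put $K=I+\bar J^{-1}Z_2$ and $\bar f_t=Kf_t$. In $r(\bar f)=r(f)-J(\bar f-f)$ the term $Z_2f_t$ cancels at these dates. Thus $r_t(\bar f)$ is $O_*(\delta)$ for $t\le T-2$, and it is $O_p(\delta\sqrt T)$ at the last two dates. Hence
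\begin{equation}\label{path}
K=I+O_p(\delta),\qquad\|g-\bar f\|=O_p(\delta\sqrt T),\qquad\|(nJ)^{-1}\|\le C/n.
\end{equation}

\step{Estimation of parameters given the smoothed factors.}
A superscript $+$ marks the next iterate. Let $\bar\lambda_i=(I_2\otimes K')^{-1}\lambda_i$, so that $\bar F\bar\lambda_i=F\lambda_i$. Let $\Sigma$ be the sum of the conditional covariances of $Y_1,\ldots,Y_T$, and let $S=G'G+\Sigma$. By \eqref{path}, $\|\Sigma\|\le CT/n$ and \eqref{gram} holds with $g$ in place of $f$. In particular $S\ge cTI$.

Let $\Pi$ be the projection on the columns of $F$. The normal equations $Sl_i^+=G'x^i$ read
\[
S(l_i^+-\bar\lambda_i)=G'(\bar F-G)\bar\lambda_i-\Sigma\bar\lambda_i+G'\Pi e^i+(G-\bar F)'(I-\Pi)e^i.
\]
Put $\zeta_i=1+\|\Pi e^i\|+\big|\|e^i\|-\sigma_i\sqrt T\big|$. These variables are uniformly sub-Gaussian, because $e^i\sim\mathcal N(0,\sigma_i^2I)$ is independent of $\Pi$. Multiply the last display by $S^{-1/2}$ and use $\|S^{-1/2}G'\|\le1$, $\|S^{-1/2}\Sigma^{1/2}\|\le1$ and $\delta\sqrt T\ge1$. This gives
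\[
\|S^{1/2}(l_i^+-\bar\lambda_i)\|\le O_p(\delta\sqrt T)\,\zeta_i.
\]
Together with \eqref{path} and $T(s_i^+)^2=\|x^i-Gl_i^+\|^2+l_i^{+\prime}\Sigma l_i^+$, it follows that
\begin{equation}\label{load}
\|l_i^+-\bar\lambda_i\|+\frac{\|\bar F(l_i^+-\bar\lambda_i)\|}{\sqrt T}+\frac{\|Gl_i^+-F\lambda_i\|}{\sqrt T}+|s_i^+-\sigma_i|\le O_p(\delta)\,\zeta_i.
\end{equation}
Since $K=I+O_p(\delta)$, this proves (i) for $\theta^+$.

For the VAR, bound the minimum in \eqref{mstep} from below by Jensen's inequality and \eqref{gram}. Bound it from above by trying $A=(I\ 0)$ and using \eqref{path}. For all $a\in\mathbb R^q$,
\begin{equation}\label{var}
c(\|a\|^2+\|A^{+\prime}a\|^2)\le\frac1T\sum_{t=3}^T\{a'(g_t-A^+G_{t-1})\}^2\le a'Q^+a\le\frac1T\sum_{t=1}^T\E_\pi(a'\Delta y_t)^2\le C\|a\|^2.
\end{equation}
This proves (iii).

Next, $\Omega^+=([J^{-1}]_{00})^{-1}\le CI$, and $m_0^+=g_0=f_0+O_p(\delta)$ by \eqref{factor}. The law of $y_{-1}$ given $(y_0,y_1)$ is tame, and conditioning on the data does not change it. Given the data, the law of $y_1$ given $y_0$ is tame, because its slope is $[J^{-1}]_{10}\Omega^+$ and $G_1=O_p(1)$. Composing these two laws proves (iv). So $\theta^+$ is admissible.

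\step{Estimation of the common component.}
Evaluate the terms \eqref{terms} for $\theta^+$ at the same path $\bar f$. With $\bar\Lambda$ the matrix with rows $\bar\lambda_i'$, they are
\[
n^{-1}L^{+\prime}W^+e_u+n^{-1}L^{+\prime}W^+(\bar\Lambda-L^+)\bar F_u
\qquad\text{and}\qquad
n^{-1}\Delta\bar f_u+n^{-1}\{(I\ 0)-A^+\}\bar F_{u-1}.
\]
In each expression the first summand is $O_*(\delta)$. The second is a matrix not depending on $u$, applied to $F_u$ or $F_{u-1}$. Its root mean square is $O_p(\delta)$, by \eqref{load} in the first case and by \eqref{path} and \eqref{var} in the second. By \eqref{lev} it is therefore $O_*(\delta)$.

Thus $r_t^+(\bar f)=O_*(\delta)$ at every date, and \eqref{local} gives $g_t^+-\bar f_t=O_*(\delta)$. Using \eqref{load} and \eqref{lev} once more,
\begin{equation}\label{chi}
l_i^{+\prime}G_t^+-\chi_{it}=l_i^{+\prime}(G_t^+-\bar F_t)+(l_i^+-\bar\lambda_i)'\bar F_t=O_p(\delta).
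\end{equation}
Property (i), \eqref{factor} and \eqref{chi} are the three conclusions of the proposition. It remains to start the induction.

\step{Admissibility of the pre-estimator.}
The sample second moments of $\Delta F_t$ are within $O_p(T^{-1/2})$ of their means. With \eqref{noise}, this gives $\|\wh\Gamma-\Var(\Delta\chi_t)\|=O_p(n\delta)$.

A symmetric perturbation of norm $\epsilon$ moves each eigenvalue by at most $\epsilon$. Up to sign, it moves a unit eigenvector with eigenvalue gap $\gamma$ by at most $2^{3/2}\epsilon/\gamma$ (Yu, Wang and Samworth, 2015, Corollary 1). So, for suitable signs, $\|R-VM^{-1/2}\|=O_p(\delta/\sqrt n)$. It follows that $R'\Lambda=(I\ 0)+O_p(\delta)$ and $\|ER\|=O_p(\delta\sqrt T)$.

With $\wt K=R'(B_0+B_1)=I+O_p(\delta)$, we have
\[
\wt f_t-\wt Kf_t=R'e_t-R'B_1\Delta f_t.
\]
Hence $\wt f_t-\wt Kf_t$ and $\Delta\wt f_t-\Delta f_t$ have root mean square $O_p(\delta)$. The argument for \eqref{var} now gives (iii). Then (iv) holds with $\Omega=O_p(1/n)$.

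Given the factors, $T^{-1}\sum_t\Delta F_t\Delta e_{it}$ is centered Gaussian with variance $O_p(1/T)$, uniformly in $i$. By the Cauchy--Schwarz inequality, therefore,
\[
\frac1T\sum_t\Delta\wt F_t\Delta\wt F_t'=\Var(\Delta F_t)+O_p(\delta),\qquad
\frac1T\sum_t\Delta\wt F_t\Delta x_{it}=\Var(\Delta F_t)\lambda_i+O_*(\delta).
\]
The case $i=1$ shows that the first rows of $\wh V\wh M^{1/2}$ and $VM^{1/2}$ differ by $o_p(1)$. By Assumption 3(c), the suitable signs are thus those chosen in Appendix A.

The joint regression gives $l_i=\lambda_i+O_*(\delta)$. So do BL's two successive regressions, because $\Var(\Delta F_t)=I$. This is the only use of Assumption 3(d). The residual vector of unit $i$ is then $\Delta e^i+O_*(\delta\sqrt T)$, and $\|\Delta e^i\|=\sigma_i\sqrt{2T}+O_*(1)$ by Gaussian concentration. So $s_i=\sigma_i+O_*(\delta)$, which proves (i). $\Box$

\section{The case of very large cross-sections}

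This appendix checks (ii) when $T=n^{o(1)}$. It is not needed if $n$ grows at most polynomially in $T$. The idea is that the regressors are then nearly independent of the idiosyncratic errors.

Call a random matrix $Z$ \emph{settled} if $\|Z\|=O_p(n^\epsilon)$ for all $\epsilon>0$, and $\|Z-Z^\circ\|=O_p(n^{-a})$ for some $a>0$ and some function $Z^\circ$ of the factors alone. Sums and products of settled matrices are settled. So are inverses that have norm $O_p(1)$.

\step{Reduction.}
At every iteration $l_i=Nx^i$ and $s_i^2=x^{i\prime}Ux^i$, with $N$ and $U$ common to all units. After an M-step, $N=S^{-1}G'$ and $TU=I-GS^{-1}G'$. At the start, $2TU=D'D$, where $D$ differs from the differencing matrix by a matrix of rank at most $2q$. The differencing matrix has singular values $2\sin\{\pi j/(2T-2)\}$, $1\le j\le T-2$. So in both cases, for large $T$, $U$ is positive semidefinite and at least $T/2$ of its eigenvalues are at least $1/(2T)$.

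Suppose $U$ is settled. Replacing $U^\circ$ by a nearest matrix with these two properties at most doubles the error. Given the factors, $(s_i^\circ)^2=x^{i\prime}U^\circ x^i$ is then stochastically larger than $\sigma_i^2/(2T)$ times a chi-square variable with $\lceil T/2\rceil$ degrees of freedom. Each of its negative moments is therefore bounded for large $T$. In particular $\max_i1/s_i^\circ=O_p(n^\epsilon)$ for every $\epsilon>0$, while
\[
\max_i|s_i^2-(s_i^\circ)^2|\le\|U-U^\circ\|\max_i\|x^i\|^2=O_p(n^{-a/2}).
\]
Hence $s_i\ge s_i^\circ/2$ for all $i$, which gives (ii). It is therefore enough to add to the induction hypothesis that $N$, $U$, $\Omega$ and $\Omega m_0$ are settled.

\step{Averages over units.}
Conditionally on the factors, any square integrable functions $\phi_i$ satisfy
\[
\Var\Big(\sum_i\phi_i(x^i)\Big)\le C\sum_i\Var\big(\phi_i(x^i)\big).
\]
To prove this classical bound, expand $\phi_i$ in the orthonormal Hermite polynomials of $e^i/\sigma_i$, with coefficients $c_{i\alpha}$. The left side equals $\sum_{\alpha\ne0}\sum_{i,j}\varrho_{ij}^{|\alpha|}c_{i\alpha}c_{j\alpha}$, where $\varrho$ is the correlation matrix of $e_t$. By Schur's product theorem, every entrywise power of $\varrho$ has norm at most $\|\varrho\|\le C$.

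Apply the bound to the entries of $n^{-1}\sum_ix^ix^{i\prime}$ and of $n^{-1}\sum_ix^ix^{i\prime}/(s_i^\circ)^2$. Both matrices are within $O_p(T^C/\sqrt n)$ of their conditional means. So $n^{-1}XX'$ is settled, and $\Xi=n^{-1}XWX'$ is settled whenever $U$ is.

\step{Induction.}
The $q$ series in $\Delta\wt f$ are $\sqrt T$ times the leading eigenvectors of the settled matrix $(nT)^{-1}\Delta X\Delta X'$. Its nonzero eigenvalues are those of $\wh\Gamma/n$, so its first $q$ gaps are at least $c$. By the eigenvector bound quoted in Appendix B, $\Delta\wt f$ is settled, with signs fixed by positive correlation with $\Delta f$. The initial $N$ and $U$ are built from $\Delta\wt f$ by sums, products and inverses of norm $O_p(1)$, so they are settled. The initial $\Omega$ and $\Omega m_0$ are $O_p(1/n)$.

Now let $\theta$ be admissible, with these four matrices settled. Up to $O_p(1/n)$, the blocks of $J$ and $r(0)$ are sums of blocks of
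\[
n^{-1}L'WL=N\Xi N',\qquad n^{-1}L'WX'=N\Xi,\qquad\Omega,\qquad\Omega m_0.
\]
Hence $J^{-1}$, $g=J^{-1}r(0)$, $S=G'G+O_p(T/n)$ and $S^{-1}$ are settled. So are $N^+$, $U^+$, $\Omega^+=([J^{-1}]_{00})^{-1}$ and $m_0^+=g_0$. This gives (ii) for $\theta^+$ using only the hypothesis on $\theta$. $\Box$

\section{Proof of Proposition 2}

\step{A decreasing quantity.}
Let $p_\theta$ be the joint density of the data and the path. The E-step minimizes $2\E_\pi\log\{\pi(y)/p_\theta(X,y)\}$ over laws $\pi$, and the minimum is $-2\ell(\theta)$. The M-step minimizes the same function over $\theta$. Let $\mathcal J_k$ be the precision matrix of $(y_1,\ldots,y_T)$ given $Y_0$ under $\pi_k$. Substitute \eqref{mstep} and note that the terms in the law of $Y_0$ cancel. Up to an additive constant in $\ell$, we get
\begin{equation}\label{energy}
-2\ell(\theta^{(k)})\le\mathcal E_k:=T\sum_i\log(s_i^{(k)})^2+T\log\det Q^{(k)}+\log\det\mathcal J_{k-1}\le-2\ell(\theta^{(k-1)}).
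\end{equation}
So $\mathcal E_k$ is nonincreasing. Suppose $\theta^{(k-1)}$ and $\theta^{(k)}$ satisfy (iii) and $cI\le n^{-1}L'WL\le CI$. Then $cnI\le\mathcal J_{k-1}\le CnI$, and
\begin{equation}\label{energy2}
\mathcal E_k=T\sum_i\log(s_i^{(k)})^2+qT\log n+O(T).
\end{equation}
By admissibility of the first iterates, $2\ell(\theta^{(2)})-2\ell(\theta^{(1)})\le\mathcal E_1-\mathcal E_3=O_p(nT\delta)$. This proves (a).

\step{An invariant neighborhood.}
For (b), work on an event of probability arbitrarily close to one on which the bounds of Appendix B for the data and for the first iteration hold with fixed constants. Since $\max_i\zeta_i=O_p(\sqrt{\log n})$, we may also require $\delta\max_i\zeta_i=o(1)$ and $\sum_i\zeta_i^2\le Cn$.

A change of basis $y_t\mapsto K^{-1}y_t$ commutes with both steps, and it leaves $s_i$, $\chi_{it}^{(k)}$ and $\mathcal E_k$ unchanged. Fix $C_0$ with $n^{-1}\Lambda'W_0\Lambda\ge4I/C_0$. Call $\pi_k$ \emph{$\kappa$-close} if, in some basis, $\|g^{(k)}-f\|\le\kappa\delta\sqrt T$ and the covariance of $(y_0,\ldots,y_T)$ is at most $C_0I/n$. By \eqref{cross} and \eqref{path}, $\pi_0$ is $\kappa$-close for large $\kappa$.

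I show that one $\kappa$ serves for all $k$. Below, $c$ and $C$ depend on neither $\kappa$ nor $k$. The constants $C_\kappa$ and the $o(1)$ terms may depend on $\kappa$, but not on $k$.

Let $\pi_{k-1}$ be $\kappa$-close with mean $g$, and work in the corresponding basis. The derivations of \eqref{load} and \eqref{var} are deterministic and use only closeness. For large $n,T$ they show that $\theta^{(k)}$ satisfies \eqref{load} with right side $C_\kappa\delta\zeta_i$, and that
\begin{equation}\label{crude}
\|L-\Lambda\|=o(\sqrt n),\qquad\max_i|s_i-\sigma_i|=o(1),\qquad\|A\|+\|Q\|+\|Q^{-1}\|\le C.
\end{equation}
Let $h=g^{(k)}-g$, including date $-1$. Let $|h|$ be its norm with respect to the precision matrix of $\pi_k$, so that $|h|^2\ge cn\|h\|^2$. The initial mean in $\theta^{(k)}$ is $G_0$, so the normal equations give
\[
|h|^2=\sum_{t=1}^TH_t'L'W(x_t-LG_t)-\sum_{t=1}^T(h_t-AH_{t-1})'Q^{-1}(g_t-AG_{t-1}).
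\]
The first sum is at most $C|h|\,\|X-GL'\|\le C_\kappa|h|\delta\sqrt{nT}$, by \eqref{noise} and \eqref{load}. The second is at most $|h|\sqrt{qT}$ in absolute value, by the definition of $Q$. Thus $\|h\|\le C_\kappa\delta\sqrt T$, and $\pi_k$ is $C_\kappa$-close in the same basis, with covariance at most $C_0I/(2n)$. Consequently $\theta^{(k+1)}$ also satisfies \eqref{crude}, and \eqref{energy2} holds for $\mathcal E_{k+1}$.

Monotonicity now removes the dependence on $\kappa$. For $j=1$ and $j=k+1$, let $D_j=G^{(j-1)}L^{(j)\prime}-F\Lambda'$. Write $d^i$ for its columns and $\Pi_j$ for the projection on their span, which has dimension at most $4q$. At iteration $j$,
\[
Ts_i^2-\|e^i\|^2=\|d^i\|^2-2d^{i\prime}\Pi_je^i+l_i'\Sigma l_i.
\]
By the mean value theorem, $T\log(Ts_i^2/\|e^i\|^2)$ equals this difference times a number in $[c,C]$. Moreover,
\[
2|d^{i\prime}\Pi_je^i|\le\tfrac12\|d^i\|^2+2\|\Pi_je^i\|^2,\qquad\sum_i\|\Pi_je^i\|^2\le4q\|E\|^2,\qquad\sum_il_i'\Sigma l_i\le CT.
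\]
Summing over $i$ gives
\[
c\|D_j\|_F^2-CnT\delta^2\le T\sum_i\log\frac{T(s_i^{(j)})^2}{\|e^i\|^2}\le C\|D_j\|_F^2+CnT\delta^2.
\]
We have $\|D_1\|_F^2\le CnT\delta^2$ by \eqref{load}, and $T\le nT\delta^2$. So $\mathcal E_{k+1}\le\mathcal E_1$ and \eqref{energy2} give $\|D_{k+1}\|_F^2\le CnT\delta^2$.

With $L=L^{(k+1)}$, multiply $D_{k+1}$ by $L(L'L)^{-1}$. This gives
\[
G_t^{(k)}=\Psi F_t+\varepsilon_t,\qquad\Psi=(L'L)^{-1}L'\Lambda=I+o(1),\qquad\sum_t\|\varepsilon_t\|^2\le CT\delta^2.
\]
The upper block of $G_t^{(k)}$ is the lower block of $G_{t+1}^{(k)}$. Hence
\[
\Psi_{21}f_{t+1}+(\Psi_{22}-\Psi_{11})f_t-\Psi_{12}f_{t-1}
\]
has root mean square at most $C\delta$. By \eqref{gram}, its three coefficients have norm at most $C\delta$. Let $K=\Psi_{11}+\Psi_{12}=I+o(1)$. Up to a block of $\varepsilon$, the error $g_t^{(k)}-Kf_t$ equals $-\Psi_{12}\Delta f_t$ for $t\ge1$, and $\Psi_{21}f_1+(\Psi_{22}-K)f_0$ for $t=0$. So $\pi_k$ is $C$-close, with $C$ independent of $\kappa$. Choosing $\kappa\ge C$ closes the induction.

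\step{Pointwise bounds.}
Let $K_k$ be a change of basis that makes $\pi_{k-1}$ $\kappa$-close, and work in that basis. The bound on the loadings is \eqref{load}.

The normal equations of the KS at dates $t\ge2$ involve neither $y_{-1}$ nor the initial law. At these dates, the argument before \eqref{chi} gives $r_t(f)=O_*(\delta)$ for $\theta^{(k)}$, with majorants that do not depend on $k$. Move the errors at dates $0$ and $1$, which are at most $C_\kappa\delta\sqrt T$, to the right side of the equations at dates $2$ and $3$. Applying \eqref{local} to the remaining banded system gives
\[
\sup_{k\ge1}\|g_t^{(k)}-f_t\|\le O_*(\delta)+C_\kappa\rho^t\delta\sqrt T.
\]
By \eqref{crude}, $\rho$ can be chosen to depend only on the eigenvalue bounds for $n^{-1}\Lambda'W_0\Lambda$. Take $\bar t=3+\log T/(2\log(1/\rho))$. For $t\ge\bar t-1$ the right side is $O_p(\delta)$. The decomposition \eqref{chi} then gives the bound on the common component. $\Box$

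\end{document}
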